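# Over-Identification Undoes Local Robustness: Cross-Fitted Empirical Likelihood with Several Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally robust score can be fitted with several machine learners, each of which gives a valid cross-fitted empirical likelihood ratio. We ask what happens when the fits are imposed together as over-identifying restrictions. Each added learner costs one order of Neyman orthogonality. With an ordinary locally robust score, the estimator has the first order bias of a plug-in rule evaluated at the circumcentre of the learners. Under nondegeneracy conditions, Wilks' theorem survives exactly when the asymptotic variance is itself locally robust. For treatment effects it never is. In a sparse missing data design, two Lasso penalties drive coverage to zero, and three make the estimator inconsistent or undefined. No method invariant to linear recombination of the moments avoids such failures. We find the sharp order of ridge penalty that restores the chi-square limit.

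## 1. Introduction

Locally robust scores and cross-fitting allow inference on a parameter $\theta_0$ when a nuisance function $\eta_0$ is estimated by machine learning (Chernozhukov et al., 2018). Qiu (n.d.) brought these tools to empirical likelihood (EL). He proved a Wilks theorem for just-identified models
$$\mathbb E[g(Z,\theta_0,\eta_0)]=0,$$
which typically needs only a nuisance error $r_n=o(n^{-1/4})$.

Two features of that paper suggest a question. It offers two versions of the treatment effect score, one estimating the propensity score and one estimating its reciprocal. It also proposes, in Remark 6, a likelihood ratio for over-identified models. Why not impose both versions, or the fits of $J$ different learners, and let EL weigh them? We call this *stacking the scores*.

The fitted scores share one limit, so their limiting covariance matrix is singular and Qiu's theorem does not apply. This may look harmless, since each score is valid and EL ignores a repeated constraint. But consider the missing data score $\hat m+\hat\omega D(Y-\hat m)-\theta$, fitted once with weights $\hat\omega$ and once with $(1+t)\hat\omega$. However small $t\ne0$ is, the two fits span the naive score $\hat m-\theta$, which has no bias correction.

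We obtain four results.

1. If the score is orthogonal of order $\nu$, stacking $J\le\nu+1$ learners raises the bias from $r_n^{\nu+1}$ to $r_n^{\nu+2-J}$. This exponent is sharp (Theorem 1).
2. For an ordinary locally robust score we compute the bias for any fixed $J$, and characterize when Wilks' theorem holds (Theorems 2 and 3).
3. The failure occurs for the Lasso (Theorem 5), and no invariant method can prevent it (Theorem 6).
4. A vanishing ridge penalty $\rho_n$ repairs it for all learners exactly when $\rho_n\gg\sqrt n\,r_n^3$ (Theorem 4).

The closest results concern different situations. Wang, Wen and Zou (2025) extend the theory of Qin and Lawless (1994) to cross-fitted auxiliary constraints, assuming a positive definite limiting covariance. Andrews and Guggenberger (2019) allow singular covariances, but their moment functions are known. Argañaraz and Escanciano (2025) allow a singular covariance in a debiased score test and truncate its small eigenvalues. Han and Wang (2013) and Chan and Yam (2014) combine parametric working models through calibration constraints. Aradillas Fernández et al. (2026) aggregate the learners first and then form one score. To our knowledge, the effect of stacking on orthogonality has not been determined before.

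Section 2 gives the general theory and Section 3 applies it to Qiu's three models. Section 4 solves two designs explicitly, and Section 5 concludes. Lemmas and proofs are in the appendices.

**Notations.** The folds $I_1,\dots,I_K$ have equal size and are chosen independently of the data, with $K\ge2$ fixed. A cross-fitted function is a tuple $f=(f_1,\dots,f_K)$, and a single function is identified with a constant tuple. Put
$$\mathbb E_nf=\frac1n\sum_k\sum_{i\in I_k}f_k(Z_i),\qquad \bar{\mathbb E}f=\frac1K\sum_k\int f_k\,d\mathbb P,\qquad \|f\|_2^2=\bar{\mathbb E}f^2 .$$
In these expressions $\theta=\theta_0$ unless shown otherwise. All other norms of tuples are maxima over $k$, and maps act on tuples coordinatewise. The constants $c,C>0$ may change from line to line, and "w.p.a.1" means with probability approaching one.

## 2. Main Results

Let $Z_1,\dots,Z_n$ be iid, let $g$ and $\theta$ be scalar, and let $\eta_0$ lie in a normed space $\mathcal H$. The number $J$ of learners is fixed. Learner $j$ produces $\hat\eta_{jk}$ from the data outside $I_k$. Write $\hat\eta_j=(\hat\eta_{j1},\dots,\hat\eta_{jK})$, $g(\eta)=g(\cdot,\cdot,\eta)$, $g_0=g(\eta_0)$ and $\hat g_j=g(\hat\eta_j)$. The stacked ratio is
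$$R_n(\theta)=\sup\Big\{\prod_i np_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_i\hat g_j(Z_i,\theta)=0\text{ for all }j\le J\Big\}.$$
Let $\hat\theta$ maximize $R_n$ over $\Theta$. The statistic of Qiu's Remark 6 is
$$\tilde R_n=-2\{\log R_n(\theta_0)-\log R_n(\hat\theta)\}.$$

Fix $q\in[4,\infty]$. For $f(z,\theta)$ twice continuously differentiable in $\theta$, let $f^\sharp(z)=\max_{0\le l\le2}\sup_\theta|\partial_\theta^lf(z,\theta)|$. Let $\mathcal G$ be the Banach space of such functions with norm $\|f\|_{\mathcal G}=\|f^\sharp\|_{L^q(\mathbb P)}$. Set $\mu(\eta)=\bar{\mathbb E}g(\eta)$. A superscript $(l)$ denotes the $l$th Fréchet derivative in $\eta$, taken at $\eta_0$ unless a subscript gives another point.

**Assumption A.**

- (A0) $\Theta$ is a compact interval. The only zero of $\theta\mapsto\mathbb Eg_0(Z,\theta)$ is the interior point $\theta_0$. Also $G=\mathbb E\partial_\theta g_0\neq0$ and $\Omega=\mathbb Eg_0^2>0$.
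- (A1) The map $\eta\mapsto g(\eta)\in\mathcal G$ is smooth on a ball around $\eta_0$, and each derivative is bounded there.
- (A2) For some $\nu\ge1$, $\mu^{(1)}=\dots=\mu^{(\nu)}=0$.
- (A3) $\max_j\|\hat\eta_j-\eta_0\|\le Cr_n$ w.p.a.1, where $r_n\to0$.

Ordinary local robustness is $\nu=1$. Larger $\nu$ is higher order orthogonality, as in Mackey, Syrgkanis and Zadik (2018).

Let $\mathcal A_n=\operatorname{span}\{\hat\eta_j-\hat\eta_1:j\le J\}\subset\mathcal H^K$. Tensors over $\mathcal A_n$ carry the projective norm, so $\|\Lambda[M]\|\le\|\Lambda\|\|M\|$ for multilinear $\Lambda$.

**Assumption B($l$).** W.p.a.1, all symmetric tensors $M_i$ of order $i$ over $\mathcal A_n$ satisfy
$$\Big\|\sum_{i=0}^lg^{(i)}[M_i]\Big\|_2\ge c\sum_{i=0}^l\|M_i\|.$$

Thus B(1) says that $\|\alpha g_0+g^{(1)}[a]\|_2\ge c(|\alpha|+\|a\|)$ for $\alpha\in\mathbb R$ and $a\in\mathcal A_n$. It restricts the directions between learners but not their distances, and the directions need not converge.

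The *efficient element* of a finite dimensional space of scores is the one that minimizes $\|f\|_2$ subject to $\bar{\mathbb E}\partial_\theta f=-1$.

**Theorem 1.** *Let Assumption A hold, with $J\le\nu+1$ and $r_n^{\nu+2-J}=o(n^{-1/q})$.*

*(i) Under B($J-1$),*
$$\hat\theta-\theta_0=O_p\big(n^{-1/2}+r_n^{\nu+2-J}\big).$$

*(ii) Let $a\in\mathcal H$ satisfy $\mu^{(\nu+1)}[a,\dots,a]\ne0$. Suppose the functions $g^{(l)}[a,\dots,a]$, $0\le l<J$, are linearly independent at $\theta_0$, and the last has a nonzero coefficient in the efficient element of their span. If $\hat\eta_j=\eta_0+jr_na$ and $\sqrt n\,r_n^{\nu+2-J}\to\infty$, then $(\hat\theta-\theta_0)/r_n^{\nu+2-J}$ converges in probability to a nonzero constant.*

For $\nu=1$, a second learner already gives a bias of order $r_n$. We now compute this bias for any number of affinely independent learners.

Let $B=\mu^{(2)}$. Each $a\in\mathcal A_n$ is uniquely $\sum_jv_j\hat\eta_j$ with $\sum_jv_j=0$. Define
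$$b_n(a)=\frac12\sum_jv_jB(\hat\eta_j-\eta_0,\hat\eta_j-\eta_0),\qquad \tau_n=\sup_{a\ne0}\frac{\sum_j|v_j|\,\|\hat\eta_j-\hat\eta_1\|^2}{\|a\|}.$$
The number $\tau_n$ measures how flat the simplex of learners is. It is $O(r_n)$ if the width of the simplex is comparable to its diameter, which is automatic for $J=2$.

A *circumcentre* is a point $c_n$ for which $B(\hat\eta_j-c_n,\hat\eta_j-c_n)$ does not depend on $j$. One exists whenever $B$ is nondegenerate on $\mathcal A_n$. For $J=2$ the midpoint is always a circumcentre.

**Theorem 2.** *Let Assumptions A and B(1) hold. Suppose that w.p.a.1 the learners are affinely independent and $r_n+\tau_n\le C\epsilon_n$, where $n^{-1/2}\le\epsilon_n=o(n^{-1/q})$. Let $\varphi_n=\alpha_ng_0+g^{(1)}[a_n]$ be the efficient element of $\{\alpha g_0+g^{(1)}[a]:\alpha\in\mathbb R,\ a\in\mathcal A_n\}$. Then $\mathbb E_n\varphi_n=O_p(n^{-1/2})$ and*
$$\hat\theta-\theta_0=\mathbb E_n\varphi_n+b_n(a_n)+O_p(\epsilon_n^2),\qquad \tilde R_n^{1/2}=\frac{\sqrt n\,|\hat\theta-\theta_0|}{\|\varphi_n\|_2}+O_p(\sqrt n\,\epsilon_n^2).$$
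*For every circumcentre $c_n$, we have $b_n(a_n)=B(a_n,c_n-\eta_0)$.*

*Remark 1.* The score $\alpha_ng(\eta)+g^{(1)}_\eta[a_n]$ is generally not locally robust. Its first order bias at $\eta$ is $B(a_n,\eta-\eta_0)$. Stacked EL therefore behaves like this score with the circumcentre plugged in. The circumcentre of a flat simplex can lie much farther from $\eta_0$ than any learner does.

Let $V(\eta)=\mathbb Eg(\eta)^2/\{\mathbb E\partial_\theta g(\eta)\}^2$ be the usual sandwich variance.

**Theorem 3.** *(i) If $V^{(1)}=0$, then $\tilde R_n\xrightarrow{d}\chi_1^2$ for all learners that satisfy the conditions of Theorem 2 with $\epsilon_n=o(n^{-1/4})$.*

*(ii) Let (A0)–(A2) hold. Suppose $V^{(1)}\ne0$, $B\ne0$, and some $g^{(1)}[a]$ is not a multiple of $g_0$ at $\theta_0$. Then there is $a\in\mathcal H$ such that, whenever $n^{-1/2}\ll r_n\ll n^{-1/4}$, the two learners $\eta_0$ and $\eta_0+r_na$ satisfy those conditions and $\tilde R_n/(nr_n^2)$ converges in probability to a positive constant.*

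*Remark 2.* In (ii), coverage tends to zero although one learner is the truth and the other is valid on its own. The condition $V^{(1)}=0$ says that every $g^{(1)}[a]$ is redundant given $g_0$, in the sense of Breusch et al. (1999).

For a repair, we penalize the dual problem, as in the penalized EL of Bartolucci (2007):
$$\ell_n(\theta)=\sup_{w\in\mathbb R^J}\Big\{\mathbb E_n\log\Big(1+\sum_jw_j\hat g_j(\theta)\Big)-\frac{\rho_n}2|w|^2\Big\}.\tag{1}$$
Here $\log x=-\infty$ for $x\le0$. Let $\hat\theta$ minimize $\ell_n$ and put $\tilde R_n=2n\{\ell_n(\theta_0)-\ell_n(\hat\theta)\}$. For $\rho_n=0$, convex duality (Owen, 2001) gives back the earlier definitions.

**Theorem 4.** *Let Assumption A hold with $n^{-1/2}\ll r_n\ll n^{-1/4}$, and let $\rho_n\to0$. If*
$$\rho_n/(\sqrt n\,r_n^3)\to\infty,\tag{2}$$
*then $\hat\theta-\theta_0=-\mathbb E_ng_0/G+o_p(n^{-1/2})$ and $\tilde R_n\xrightarrow{d}\chi^2_1$. Conversely, for the two learners of Theorem 3(ii), $\tilde R_n\xrightarrow{d}\chi_1^2$ only if (2) holds.*

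*Remark 3.* Theorem 4 needs neither Assumption B nor affine independence. The choice $\rho_n=n^{-1/4}$ works for all learners with error $o(n^{-1/4})$, and no choice of smaller order does. This is far larger than the vanishing eigenvalues of the covariance matrix, which are $O(r_n^2)=o(n^{-1/2})$.

## 3. Applications

Assume (A0) and eight moments for all variables. Give $\mathcal H$ the $L^8$ norm and take $q=4$. The scores below are quadratic in $\eta$, so Hölder's inequality gives (A1). They satisfy (A2) with $\nu=1$, and Qiu's sup norm rates imply (A3).

In each example $B\ne0$. Also, shifting the outcome nuisance by a constant gives a nonzero $g^{(1)}[a]$ uncorrelated with $g_0$. Theorem 3 therefore reduces to computing
$$\frac{V^{(1)}[a]}{2V(\eta_0)}=\frac{\mathbb E\{g_0\,g^{(1)}[a]\}}{\Omega}-\frac{\mathbb E\,\partial_\theta g^{(1)}[a]}{G}.\tag{3}$$

### 3.1. Partially linear model

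Let $Y=\theta_0X+h_0(W)+u^Y$ with $\mathbb E[u^Y|X,W]=0$, and put $u^X=X-\mathbb E[X|W]$.

For the partialling-out score $\{Y-m^Y-\theta(X-m^X)\}(X-m^X)$, expression (3) equals $-\mathbb E[(u^Y)^2u^Xa^X]/\Omega$, where $a^X$ is the perturbation of $m^X$. Hence $V^{(1)}=0$ if and only if $\mathbb E[(u^Y)^2u^X|W]=0$. This holds under homoskedasticity.

For Qiu's second score, $(Y-\theta X-h)(X-m^X)$, expression (3) has the additional term $\mathbb E[Xa^X]/\mathbb E(u^X)^2$. Under homoskedasticity, $V^{(1)}=0$ now requires $\mathbb E[X|W]=0$. So two scores that are equivalent with one learner fall on opposite sides of Theorem 3.

### 3.2. Treatment effects and missing data

Let $Y$ be observed when $D=1$, under unconfoundedness and overlap. The score for $\theta_0=\mathbb EY$ is
$$g=m(X)+\omega(X)D\{Y-m(X)\}-\theta,\tag{4}$$
with $m_0=\mathbb E[Y|X]$, $\pi_0=\mathbb P(D=1|X)$ and $\omega_0=1/\pi_0$. Put $u=Y-m_0$ and suppose $\sigma^2=\mathbb E[u^2|X]>0$. Then
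$$g^{(1)}[a]=a^m(1-\omega_0D)+a^\omega Du,\qquad B(a,a)=-2\mathbb E[\pi_0a^ma^\omega],\qquad V^{(1)}[a]=2\mathbb E[\sigma^2a^\omega].$$
Thus $V^{(1)}$ is never the zero functional. Perturbing the weight of the treated arm gives the same conclusion for the average treatment effect.

Qiu's scores (19) and (20) are (4) with weights $1/\hat\pi$ and $\hat\omega$. Suppose they share $\hat m$, and let $d=\hat\omega-1/\hat\pi$. Under the conditions of Theorem 2, stacking them produces the bias
$$\frac{\bar{\mathbb E}[\sigma^2d]\;\bar{\mathbb E}[\pi_0d\,(\hat m-m_0)]}{\bar{\mathbb E}[\pi_0\sigma^2d^2]}.$$
This is linear in $\hat m-m_0$ and does not depend on the scale of $d$. Close agreement between the two sets of weights is no protection.

### 3.3. Partially log-linear model

Let $\mathbb E[Y|X,W]=e^{\theta_0X}h_0(W)$ with $X$ bounded and $h_0>0$. Take $g=(e^{-\theta X}Y-h)(X-\pi)$, where $\pi_0=\mathbb E[X|W]$. Put $\varepsilon=e^{-\theta_0X}Y-h_0$ and $u^X=X-\pi_0$. By (3), $V^{(1)}=0$ if and only if
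$$\mathbb E[\varepsilon^2u^X|W]/\Omega=h_0\pi_0/\mathbb E[h_0(u^X)^2].$$
If $\operatorname{Var}(Y|X,W)$ is constant and $\theta_0\ge0$, the left side is nonpositive. The condition then fails as soon as $\pi_0>0$ with positive probability.

## 4. Two Explicit Designs

Both designs use score (4) and $\rho_n=0$.

### 4.1. The Lasso with several penalties

Let $X=(S,U)$. The stratum $S$ takes finitely many values $s$, each with positive probability, and $\pi_0=\pi_S\in(0,1)$. Let $Y=m_S+u$, with all $m_s\ne0$. The error $u$ is independent of $(S,D)$, finitely supported, centred and nondegenerate. The vector $U$ consists of $p_n$ independent fair signs, independent of everything else, where $p_n\to\infty$ and $\log p_n=o(\sqrt n)$. The interior of $\Theta$ contains the range of $m_S+Du/\pi_S$.

The dictionary $b(X)$ consists of the stratum indicators and the coordinates of $U$. Learner $j$ fits $m$ and $\omega$ in the form $b'\beta$. It minimizes, respectively, the training averages of
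$$\tfrac12D(Y-b'\beta)^2+j\lambda_n|\beta|_1\qquad\text{and}\qquad\tfrac12D(b'\beta)^2-b'\beta+j\lambda_n|\beta|_1 .$$
The second criterion is the Riesz Lasso of Chernozhukov, Newey and Singh (2022). Take the standard penalty $\lambda_n=A\sqrt{\log p_n/n}$, with $A$ a sufficiently large constant. Put $\kappa_s=\mathbb P(S=s,D=1)$ and assume $\zeta=\sum_s\operatorname{sgn}(m_s)/\kappa_s\neq0$.

**Theorem 5.** *Each learner has sup norm error $O_p(\lambda_n)=o_p(n^{-1/4})$, so Qiu's Wilks theorem applies to it alone. When the learners are stacked:*

*(i) If $J=2$, then $(\hat\theta-\theta_0)/\lambda_n$ and $\tilde R_n/\log p_n$ converge in probability to nonzero constants.*

*(ii) If $J\ge3$ and all $m_s$ have the same sign, then w.p.a.1 $R_n(\theta)=0$ for every $\theta$.*

*(iii) If $J\ge3$ and both signs occur, then $\hat\theta$ converges in probability to a constant $\theta^*$. For Lebesgue almost every $(m_s)$ with the given signs, $\theta^*\ne\theta_0$.*

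### 4.2. A lower bound for invariant methods

Call an estimator *invariant* if, apart from independent randomization, it depends only on the linear span of the $J$ maps $\theta\mapsto(\hat g_j(Z_i,\theta))_{i\le n}$. This class includes EL, exponential tilting and continuously updated GMM.

**Theorem 6.** *Let $0<r\le1$ and $J\in\{2,3\}$. There are two designs, each with no covariates, $\pi_0=2/3$, $|Y|\le4$ and nonrandom learners within $2r$ of the truth, with the following property. For every $n$ and every invariant estimator $\check\theta$, at least one of the designs has*
$$\mathbb P\{|\check\theta-\theta_0|\ge\delta_J\}\ge\tfrac12,\qquad\text{where }\delta_2=\tfrac34r\text{ and }\delta_3=\tfrac32 .$$

So no change of divergence improves the order $r_n$ for two learners. With three learners, no invariant method is consistent, however accurate the learners are.

## 5. Concluding Remarks

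Local robustness is preserved by bounded linear combinations of fitted scores. Efficient weighting of nearly identical scores uses unbounded ones. These differentiate the score in its nuisance argument, and each derivative removes one order of orthogonality. Fits from several learners should therefore be combined with bounded weights, or with a penalty satisfying (2).

We treated a scalar parameter and a fixed number of fits of one score function. Vector parameters, growing libraries of learners, and stacks of scores that coincide only at $\theta_0$ are not covered. The last case includes mixing the two scores of Section 3.1.

## Appendix A. Lemmas

Assumption A is in force in Lemmas 1 and 2. Let $\mathcal V_k$ be the span of $g_0$ and of $g(\hat\eta_{jk})$ and $g^{(1)}[\hat\eta_{jk}-\eta_0]$ for $j\le J$. Let $\mathcal V=\prod_k\mathcal V_k$.

**Lemma 1.** *Uniformly over $f,h$ in the $\mathcal G$-unit ball of $\mathcal V$, the quantities $(\mathbb E_n-\bar{\mathbb E})f$, $(\mathbb E_n-\bar{\mathbb E})\partial_\theta f$ and $(\mathbb E_n-\bar{\mathbb E})(fh)$ are $O_p(n^{-1/2})$. Also uniformly, $\mathbb E_n(f^\sharp)^3=O_p(1)$ and $\max_if^\sharp(Z_i)=O_p(n^{1/q})$.*

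For $w\in\mathbb R^J$, write $f_w=\sum_jw_j\hat g_j$ and $|w|_*^2=\|f_w\|_2^2+\rho_n|w|^2$, where $0\le\rho_n\le1$. Let $w^*$ minimize $|w|_*$ subject to $\bar{\mathbb E}\partial_\theta f_w=-1$, and put $f^*=f_{w^*}$.

**Lemma 2.** *Let $n^{-1/2}\le\epsilon_n=o(n^{-1/q})$. Suppose that w.p.a.1, for all $w$,*
$$\|f_w\|_{\mathcal G}\le C|w|_*,\qquad|\bar{\mathbb E}f_w|\le C\epsilon_n|w|_* .\tag{5}$$
*Then w.p.a.1 $\hat\theta$ exists and $c\le|w^*|_*\le C$. Moreover $\mathbb E_nf^*=O_p(\epsilon_n)$ and*
$$\hat\theta-\theta_0=\mathbb E_nf^*+O_p(\epsilon_n^2),\qquad\tilde R_n^{1/2}=\sqrt n\,|\hat\theta-\theta_0|/|w^*|_*+O_p(\sqrt n\,\epsilon_n^2).$$

**Lemma 3** (Kergin, 1980; Micchelli, 1980). *Let $F$ be a smooth Banach-valued map on a convex open set containing $x_1,\dots,x_J$. Give $\Sigma_l=\{t\in[0,1]^{l+1}:\sum_it_i=1\}$ the uniform measure of mass $1/l!$. Then*
$$\sum_jw_jF(x_j)=\sum_{l=0}^{J-1}\int_{\Sigma_l}F^{(l)}_{t_1x_1+\dots+t_{l+1}x_{l+1}}[M_l]\,dt,$$
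*where $M_0=\sum_jw_j$ and $M_l$ is the symmetrization of $\sum_jw_j(x_j-x_1)\otimes\dots\otimes(x_j-x_l)$.*

## Appendix B. Proofs

Bounds involving the learners hold w.p.a.1. We drop the index $n$ from $r_n$, $\epsilon_n$, $\rho_n$ and $\lambda_n$.

### Theorem 1

*Proof.* (i) Apply Lemma 3 to $g$ with $x_j=\hat\eta_j$, and put $N=\sum_l\|M_l\|$. Every derivative is evaluated within $Cr$ of $\eta_0$, so
$$\Big\|f_w-\sum_{l<J}g^{(l)}[M_l]/l!\Big\|_{\mathcal G}\le CrN .$$
By (A1) and B($J-1$), this gives $\|f_w\|_{\mathcal G}\le CN$ and $\|f_w\|_2\ge cN$.

By (A2), $\|\mu_x^{(l)}\|\le Cr^{\nu+1-l}$ when $\|x-\eta_0\|\le Cr$ and $l\le\nu$. Lemma 3 applied to $\mu$ then gives $|\bar{\mathbb E}f_w|\le Cr^{\nu+2-J}N$. So (5) holds with $\epsilon=n^{-1/2}+r^{\nu+2-J}$, and Lemma 2 applies.

(ii) Here $\mathcal A_n\subset\mathbb Ra$, so linear independence gives B($J-1$). Write $\bar t=\sum_iit_i$ and
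$$e_l=\int_{\Sigma_l}g^{(l)}_{\eta_0+r\bar ta}[a,\dots,a]\,dt,\qquad0\le l<J .$$
The map $w\mapsto(M_l)$ is triangular and invertible, so the $e_l$ span the same space as the $\hat g_j$. They converge in $\mathcal G$ to $g^{(l)}[a,\dots,a]/l!$. Hence $f^*=\sum_l(v_l+o(1))e_l$ for constants $v_l$ with $v_{J-1}\ne0$. Taylor's formula gives
$$\mathbb Ee_l=r^{\nu+1-l}\Big\{\frac{\mu^{(\nu+1)}[a,\dots,a]}{(\nu+1-l)!}\int_{\Sigma_l}\bar t^{\,\nu+1-l}dt+o(1)\Big\}.$$
The integral is positive, so the term $l=J-1$ dominates $\mathbb Ef^*$. By Lemmas 1 and 2, $\hat\theta-\theta_0=\mathbb Ef^*+o_p(r^{\nu+2-J})$. □

### Lemma 1

*Proof.* Fix $k$ and condition on the data outside $I_k$. Then $\mathcal V_k$ is a fixed space of dimension at most $2J+1$. By Auerbach's lemma it has a basis of unit vectors $b_l$ in which the coordinates of every $f$ are bounded by $\|f\|_{\mathcal G}$. It therefore suffices to prove the bounds for these finitely many functions.

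Since $q\ge4$, each of $b_l$, $\partial_\theta b_l$ and $b_lb_{l'}$ has second moment at most one. Chebyshev's inequality gives the first three claims. Markov's inequality for $(b_l^\sharp)^3$ and $(b_l^\sharp)^q$ gives the last two, which are immediate if $q=\infty$.

The constants do not depend on the conditioning data, so the bounds hold unconditionally. Now combine the $K$ folds. □

The uniformity in Lemma 1 allows $f$ to have coefficients that depend on all folds, as $f^*$ does.

### Lemma 2

*Proof.* The localization follows Newey and Smith (2004). We expand $\ell_n'$ rather than $\ell_n$, since $n\ell_n(\hat\theta)$ may diverge.

*Step 1: coordinates.* By (5), vectors with $|w|_*=0$ give $f_w=0$ and can be factored out. Choose a $|\cdot|_*$-orthonormal basis, and let $e$ be the vector of corresponding scores. In coordinates $\xi$, the objective in (1) is $\mathbb E_n\log(1+\xi'e(\theta))-\xi'\Pi\xi/2$, where $\Pi\succeq0$ and $\bar{\mathbb E}ee'+\Pi=I$.

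Let $\Gamma=\bar{\mathbb E}\partial_\theta e$. Then $f^*=-\Gamma'e/|\Gamma|^2$ and $|w^*|_*=1/|\Gamma|$. By (5), $|\Gamma|\le C$. Taking $w=(1,0,\dots,0)$ and using $G\ne0$ shows $|\Gamma|\ge c$. By (5) and Lemma 1, $\bar e=\mathbb E_ne=O_p(\epsilon)$.

*Step 2: expansion.* Fix $M$. Uniformly over $t=\theta-\theta_0$ with $|t|\le M\epsilon$, Lemma 1 gives
$$\mathbb E_ne(\theta)=\bar e+\Gamma t+O_p(\epsilon^2),\quad\mathbb E_nee'(\theta)+\Pi=I+O_p(\epsilon),\quad\mathbb E_n\partial_\theta e(\theta)=\Gamma+O_p(\epsilon).$$
It also gives $\epsilon\max_i|e(Z_i,\theta)|=o_p(1)$.

For $|x|\le1/2$ we have $x-x^2\le\log(1+x)\le x-x^2/3$. So for large $M'$, with probability as close to one as desired, the objective is negative on the sphere $|\xi|=M'\epsilon$. By concavity it has an interior maximizer $\xi(\theta)=O_p(\epsilon)$. This maximizer is $C^1$ by the implicit function theorem. In particular $\ell_n(\theta_0)=O_p(\epsilon^2)$.

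The first order condition is
$$(\mathbb E_nee'(\theta)+\Pi)\,\xi=\mathbb E_ne(\theta)+\mathbb E_n\frac{e(\theta)(\xi'e(\theta))^2}{1+\xi'e(\theta)},$$
so $\xi(\theta)=\bar e+\Gamma t+O_p(\epsilon^2)$. The envelope theorem now gives, uniformly,
$$\ell_n'(\theta)=\mathbb E_n\frac{\xi'\partial_\theta e(\theta)}{1+\xi'e(\theta)}=|\Gamma|^2(t-\mathbb E_nf^*)+O_p(\epsilon^2).\tag{6}$$

*Step 3: localization.* Taking $w=(\pm\epsilon,0,\dots,0)$ in (1) gives $\ell_n(\theta)\ge\epsilon|\mathbb E_n\hat g_1(\theta)|-O_p(\epsilon^2)$ uniformly on $\Theta$. Hence $\mathbb E_n\hat g_1(\theta)=O_p(\epsilon)$ uniformly on $\mathcal S=\{\theta:\ell_n(\theta)\le\ell_n(\theta_0)\}$.

By Lemma 1 and the uniform law of large numbers, $\mathbb E_n\hat g_1(\theta)$ and its derivative converge uniformly to $\mathbb Eg_0(\theta)$ and its derivative. Identification shows that $\mathcal S$ shrinks to $\theta_0$. The mean value theorem and $G\ne0$ then give $\sup_{\mathcal S}|\theta-\theta_0|=O_p(\epsilon)$.

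So a minimizer exists and solves $\ell_n'=0$, and (6) gives the first expansion. Integrating (6) gives
$$\tilde R_n/n=|\Gamma|^2(\hat\theta-\theta_0)^2+O_p(\epsilon^2)|\hat\theta-\theta_0|.$$
The inequality $|\sqrt x-y|\le|x-y^2|/y$ gives the second expansion. □

### Lemma 3

*Proof.* Let $T_l(y_1,\dots,y_{l+1})=\int_{\Sigma_l}F^{(l)}_{\sum t_iy_i}\,dt$. The fundamental theorem of calculus gives
$$T_l(x_1,\dots,x_l,x)=T_l(x_1,\dots,x_{l+1})+T_{l+1}(x_1,\dots,x_{l+1},x)[x-x_{l+1}].$$
Iterate $J$ times, starting from $T_0(x)=F(x)$. The remainder acts on $(x-x_1,\dots,x-x_J)$, so it vanishes at each $x=x_j$. Multiply by $w_j$ and sum. □

### Theorem 2

*Proof.* Write each $f_w$ as $f_{\alpha,a}=\alpha\hat g_1+\sum_jv_j\hat g_j$, where $\sum_jv_j=0$ and $a=\sum_jv_j\hat\eta_j$. For a smooth map $F$, Taylor's formula at $\hat\eta_1$ gives
$$\Big\|\sum_jv_jF(\hat\eta_j)-F^{(1)}_{\hat\eta_1}[a]\Big\|\le\tau_n\|a\|\sup_{\|x-\eta_0\|\le Cr}\|F^{(2)}_x\|.$$
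Apply this to $g$, to $\mu$, and to $\mu(\eta)-\frac12B(\eta-\eta_0,\eta-\eta_0)$. The first two derivatives of the last map are $O(r^2)$ and $O(r)$. With $N=|\alpha|+\|a\|$, we obtain
$$\|f_{\alpha,a}-\alpha g_0-g^{(1)}[a]\|_{\mathcal G}\le C\epsilon N,\quad|\bar{\mathbb E}f_{\alpha,a}|\le C\epsilon N,\quad|\bar{\mathbb E}f_{\alpha,a}-b_n(a)|\le C\epsilon^2N.\tag{7}$$
Together with B(1), this proves (5).

Choose a basis of $\mathbb R\times\mathcal A_n$ whose images $\alpha g_0+g^{(1)}[a]$ are orthonormal. It is bounded, by B(1). In these coordinates, $\varphi_n$ minimizes $|x|^2$ subject to $\Gamma_0'x=-1$, where $c\le|\Gamma_0|\le C$. By (7), the problem defining $f^*$ has Gram matrix $I+O(\epsilon)$ and constraint vector $\Gamma_0+O(\epsilon)$. Therefore $f^\circ=f_{\alpha_n,a_n}$ satisfies $\|f^*-f^\circ\|_{\mathcal G}\le C\epsilon$.

By (5) and Lemma 1, $\mathbb E_n(f^*-f^\circ)=O_p(\epsilon^2)$. Since $\bar{\mathbb E}\varphi_n=0$, Lemma 1 gives $\mathbb E_n\varphi_n=O_p(n^{-1/2})$. With (7), it also gives
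$$\mathbb E_nf^\circ=\mathbb E_n\varphi_n+\bar{\mathbb E}f^\circ+(\mathbb E_n-\bar{\mathbb E})(f^\circ-\varphi_n)=\mathbb E_n\varphi_n+b_n(a_n)+O_p(\epsilon^2).$$
As $\|f^*\|_2=\|\varphi_n\|_2+O(\epsilon)$, Lemma 2 yields both expansions.

Finally, substitute $\hat\eta_j-\eta_0=(\hat\eta_j-c_n)+(c_n-\eta_0)$ in $b_n(a)$. The two square terms do not depend on $j$, so they cancel because $\sum_jv_j=0$. The cross term is $B(a,c_n-\eta_0)$. □

### Theorem 3

*Proof.* The score $-g_0/G$ is the efficient element exactly when it is orthogonal to all feasible variations. These are $g^{(1)}[a]-(\bar{\mathbb E}\partial_\theta g^{(1)}[a]/G)g_0$ for $a\in\mathcal A_n$. By (3), orthogonality means that the fold average of $V^{(1)}[a]$ vanishes on $\mathcal A_n$.

(i) Here $a_n=0$ and $\varphi_n=-g_0/G$. Theorem 2 gives $\tilde R_n^{1/2}=\sqrt n|\mathbb E_ng_0|/\sqrt\Omega+o_p(1)$, and the central limit theorem applies.

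(ii) The functions $V^{(1)}[a]$, $B(a,a)$ and the Gram determinant of $(g_0,g^{(1)}[a])$ are nonzero polynomials in $a$. Choose $a$ at which none vanishes. Then B(1) holds, $\tau_n=r\|a\|$, and $a_n=\gamma a$ for a constant $\gamma\ne0$. Theorem 2 with $\epsilon=r$ gives $\hat\theta-\theta_0=\gamma B(a,a)r/2+o_p(r)$, and the claim follows. □

### Theorem 4

*Proof.* The first order conditions for $w^*$ are
$$\bar{\mathbb E}(f^*\hat g_j)+\rho w_j^*+|w^*|_*^2\,\bar{\mathbb E}\partial_\theta\hat g_j=0,\qquad j\le J.\tag{8}$$

*Sufficiency.* Condition (2) implies $\rho\gg r^2$. With $\alpha=\sum_jw_j$, Assumption A gives
$$\|f_w-\alpha g_0\|_{\mathcal G}\le Cr|w|,\qquad|\bar{\mathbb E}f_w|\le Cr^2|w|.\tag{9}$$
Since $|w|\le|w|_*/\sqrt\rho$, it follows that $|\alpha|\le C|w|_*$. So (5) holds with $\epsilon=r$.

Subtracting two of the equations (8) gives $|w_j^*-w_l^*|\le Cr/\rho$. The sum of the $w_j^*$ is bounded, so $|w^*|\le C(1+r/\rho)$. By (9) and the constraint on $w^*$,
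$$\|f^*+g_0/G\|_{\mathcal G}=o(1),\qquad\rho|w^*|^2=o(1),\qquad|\bar{\mathbb E}f^*|\le C(r^2+r^3/\rho)=o(n^{-1/2}).$$
Thus $|w^*|_*^2\to\Omega/G^2$, and Lemma 1 gives $\mathbb E_nf^*=-\mathbb E_ng_0/G+o_p(n^{-1/2})$. Apply Lemma 2.

*Necessity.* Let $\phi_n=(\hat g_2-g_0)/r$. Then $\phi_n\to g^{(1)}[a]$ in $\mathcal G$, and $\mathbb E\phi_n=r\{B(a,a)/2+o(1)\}$. So (5) holds with $\epsilon=r$, whatever $\rho$ is. Write $f^*=\alpha g_0+\gamma\phi_n$, where $\alpha$ and $\gamma$ are bounded nonrandom sequences. Then $w^*=(\alpha-\gamma/r,\gamma/r)$, and (8) gives
$$\mathbb E(f^*\phi_n)+|w^*|_*^2\,\mathbb E\partial_\theta\phi_n=\rho\alpha/r-2\rho\gamma/r^2.\tag{10}$$

If (2) fails, pass to a subsequence with $\rho\le C\sqrt n\,r^3$ and $\sqrt n\,r\gamma\to\delta\in[-\infty,\infty]$. If $\delta$ is infinite, Lemma 2 gives $\tilde R_n\xrightarrow{p}\infty$.

If $\delta$ is finite, then $\gamma\to0$, $\alpha\to-1/G$ and $\rho|w^*|^2\to0$. Were $\delta=0$, the right side of (10) would tend to zero, and (3) would give $V^{(1)}[a]=0$, contrary to the choice of $a$. So $\delta\ne0$ and $\sqrt n\,\mathbb E_nf^*\xrightarrow{d}N(\delta B(a,a)/2,\ \Omega/G^2)$. The limit of $\tilde R_n$ along the subsequence is then a noncentral chi-square law. □

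### Theorem 5

*Proof.* We first find the fits. Let $\tilde\eta$ be the unpenalized fit on the stratum indicators, so $\tilde\eta=\eta_0+O_p(n^{-1/2})$. Let $\hat\kappa_s$ be the training frequency of $\{S=s,D=1\}$. Put $\hat a=(\operatorname{sgn}m_S,\,1)/\hat\kappa_S$, which converges to $a=(\operatorname{sgn}m_S,\,1)/\kappa_S$. We claim that w.p.a.1
$$\hat\eta_j=\tilde\eta-j\lambda\hat a.\tag{11}$$

This candidate satisfies the optimality conditions for the indicator coefficients. At the candidate, the gradients for a coordinate $U_l$ are training averages of $-U_lD(Y-m)$ and $U_l(D\omega-1)$. The multipliers of $U_l$ do not depend on $U$ and are bounded by a constant $C_0$ w.p.a.1. Given them, Hoeffding's inequality shows that any one gradient reaches $\lambda$ in absolute value with probability at most $2\exp\{-n\lambda^2/(4C_0^2)\}$.

For $A>2C_0$, a union bound shows that all these gradients are strictly below $\lambda$ in absolute value. So the candidate is optimal, and every minimizer is supported on the indicators. The criteria are strictly convex there. This proves (11) and the stated rate.

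Put $\phi_1=g^{(1)}[a]$ and $\phi_2=D\operatorname{sgn}(m_S)/\kappa_S^2$. Then $\mathbb E[\phi_1|S]=0$, $\mathbb E\phi_2=\zeta$ and $B(a,a)=-2\zeta$.

(i) The conditional mean of $\phi_1$ given $(S,D)$ depends on $D$, while that of $g_0$ does not. So they are linearly independent and B(1) holds. In Theorem 2, $\alpha_n=1$ and $a_n\xrightarrow{p}\gamma a$, where $\gamma=-\mathbb E[\sigma^2/\kappa_S]/\mathbb E\phi_1^2<0$. The midpoint satisfies $(c_n-\eta_0)/\lambda\xrightarrow{p}-3a/2$. Hence $(\hat\theta-\theta_0)/\lambda\xrightarrow{p}3\gamma\zeta\ne0$. The claim for $\tilde R_n$ follows from $n\lambda^2=A^2\log p_n$.

(ii) By (11), $\hat g_j$ is a quadratic polynomial in $j$. For $J\ge3$ the scores therefore span the same space as its three coefficients, which are proportional to
$$g(\tilde\eta),\qquad\hat\phi_1=g^{(1)}_{\tilde\eta}[\hat a],\qquad\hat\phi_2=D\operatorname{sgn}(m_S)/\hat\kappa_S^2 .$$
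If the signs agree, no positive weights satisfy the last constraint once some $D_i=1$.

(iii) The vector $\phi=(\phi_1,\phi_2)$ has finite support. The event $D=0$ gives support points on both halves of the first axis, and $D=1$ gives points above and below that axis. So zero is interior to the convex hull of the support.

Consequently $\mathbb E\log(1+\xi'\phi)$ is strictly concave on a bounded open polygon and tends to $-\infty$ at its boundary. Let $\xi$ be its maximizer. Then $dQ=d\mathbb P/(1+\xi'\phi)$ is a probability law with $\mathbb E_Q\phi=0$.

The sample criterion based on $\hat\phi$ converges uniformly near $\xi$, so by concavity its maximizer $\hat\xi$ converges to $\xi$. Only the constraint $g(\tilde\eta)$ involves $\theta$. Hence $\hat\theta$ solves that constraint under the weights $p_i=1/\{n(1+\hat\xi'\hat\phi(Z_i))\}$, and
$$\hat\theta-\theta_0\xrightarrow{p}\sum_s\{Q(S=s)-\mathbb P(S=s)\}m_s+\mathbb E_Q[Du/\pi_S].\tag{12}$$
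The $Q$-law of $(S,D,u)$ depends on $(m_s)$ only through the signs. So the limit in (12) is affine in $(m_s)$, and it remains to show that it is not constant.

If $\xi_2=0$, then $\mathbb E\phi_1=0$ forces $\xi_1=0$. This gives $Q=\mathbb P$, contradicting $\zeta\ne0$. So we can choose $s$ with $\xi_2\operatorname{sgn}m_s<0$. Then $\mathbb E[\xi'\phi|S=s]<0$, and Jensen's inequality gives $Q(S=s)>\mathbb P(S=s)$. □

### Theorem 6

*Proof.* Write $\hat g_j=\psi_j-\theta$. The span of these maps is determined by the affine hull of the vectors $(\psi_j(Z_i))_{i\le n}$.

In the first design, $Y=\theta_0+u$, where $u=\pm y$ with equal probabilities, independently of $D$. The learners are $(m,\omega)=(\theta_0+t,\frac32+t)$ for $t=0,r,\dots,(J-1)r$. They give
$$\psi=\theta_0+\tfrac32Du+t(1-\tfrac32D+Du)-t^2D.\tag{13}$$
The second design negates $Y$ and each $m$. This negates $\theta_0$ and each $\psi_j$.

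We choose $y$ and $\theta_0$ so that $|\theta_0|=\delta_J$ and the affine hull has the same law as its negative. Then $\check\theta$ has the same law in both designs. One of the events $\{\check\theta\ge0\}$ and $\{\check\theta\le0\}$ has probability at least $1/2$, which proves the theorem.

For $J=3$, take $y=1$ and $\theta_0=3/2$. By (13), the affine hull is the linear space spanned by $1+Du$ and $D$, which equals its negative.

For $J=2$, take $y=3/2+r$ and $\theta_0=-3r/4$. The outcomes $\{D=0\}$, $\{D=1,u=y\}$ and $\{D=1,u=-y\}$ are equally likely. By (13), the values of $\psi_1$ and $\psi_2$ on them are the points $x=9/8$ and $x=9/8+r$ of the line
$$\big\{\big(x-\tfrac34y,\ x+\tfrac34y,\ -(2+2r)x\big):x\in\mathbb R\big\}.$$
Negating this line has the same effect as exchanging its first two coordinates. That exchange relabels two equally likely outcomes, so it preserves the law of the affine hull. □

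## References

Andrews, D. W. K. and Guggenberger, P. (2019). Identification- and singularity-robust inference for moment condition models. *Quantitative Economics*, 10:1703–1746.

Aradillas Fernández, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J. and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.

Argañaraz, F. and Escanciano, J. C. (2025). Debiased machine learning for unobserved heterogeneity: High-dimensional panels and measurement error models. arXiv:2507.13788.

Bartolucci, F. (2007). A penalized version of the empirical likelihood ratio for the population mean. *Statistics & Probability Letters*, 77:104–110.

Breusch, T., Qian, H., Schmidt, P. and Wyhowski, D. (1999). Redundancy of moment conditions. *Journal of Econometrics*, 91:89–111.

Chan, K. C. G. and Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science*, 29:380–396.

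Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21:C1–C68.

Chernozhukov, V., Newey, W. K. and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica*, 90:967–1027.

Han, P. and Wang, L. (2013). Estimation with missing data: Beyond double robustness. *Biometrika*, 100:417–430.

Kergin, P. (1980). A natural interpolation of $C^K$ functions. *Journal of Approximation Theory*, 29:278–293.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning*. arXiv:1711.00342.

Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation. *Rocky Mountain Journal of Mathematics*, 10:485–497.

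Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica*, 72:219–255.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Annals of Statistics*, 22:300–325.

Qiu, C. (n.d.). Cross-fitted empirical likelihood on high dimensional semiparametric models. Working paper, London School of Economics.

Wang, G., Wen, M. and Zou, C. (2025). Empirical likelihood meets prediction-powered inference. arXiv:2512.16363.
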